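# Minimax Regret of Linear Imperfect-Information Extensive-Form Games against a Hidden Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imperfect-information extensive-form games (IIEFGs) with linear rewards, known transitions and bandit feedback in the *online* setting. The opponent is adaptive, and neither its policy nor any feature computed from its policy is disclosed. For every game form (tree, information sets and transitions), we determine the minimax regret up to a factor polynomial in the feature dimension $d$, the numbers $A^H$ and $B^H$ of action sequences of the two players, and $\log T$. This factor does not depend on the number of states or information sets. The rate is set by an approximate rank of the game form, and one polynomial-time algorithm attains it with high probability. Consequently, regret can be sublinear uniformly in the size of the game exactly when the joint law of the players' information has bounded approximate rank. We also introduce a *leakage* $\Lambda$, which measures how much of the learner's information the opponent shares. Over games of leakage at most $\Lambda$, the minimax regret is $\widetilde\Theta((A^H\Lambda)^{1/4}T^{3/4})$ for large $T$, however many private signals either player has.

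## 1 Introduction

In an IIEFG, the players act over $H$ steps and each sees only part of the state. A player with $X$ information sets (infosets) and $A$ actions can guarantee regret $\widetilde{\mathcal O}(\sqrt{XAT})$ over $T$ episodes, up to factors of $H$. This is optimal in the worst case (Bai et al., 2022; Fiegel et al., 2023). In a card game, however, $X$ counts every hand the player might hold, so the bound says nothing until each hand has been dealt repeatedly. Bridge has about $6\times10^{11}$ hands.

The paper [S] proposed linear function approximation as a remedy. Because features depend on the hidden state, it regresses rewards on *composite features*, which are weighted by the transitions and by the opponent's current policy. These are supplied to the learner in every episode, a protocol called the *offline* setting. A real opponent supplies nothing of the kind, and its policy adds an unknown at each of its infosets. Even with a known reward parameter, it is unclear whether experience transfers between infosets. We therefore ask:

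*When can a player who is told nothing about the opponent's policy learn at a rate independent of the number of infosets, and what is the best rate?*

We answer both parts for games with known transitions. Write $K=A^H$ and $L=B^H$, where $B$ is the opponent's number of actions.

- **The minimax regret of every game form.** We define a dimension $\dim_\varepsilon$ of a game form and its critical accuracy $\varepsilon_T$. The minimax regret is $T\varepsilon_T$ up to a factor $\mathrm{poly}(d,K,L,\log T)$, and a polynomial-time mirror descent algorithm attains it (Theorem 3.4). The algorithm computes its own features from the rules. Thus no other kind of function approximation beats linear approximation by more than this factor in the worst case over rewards.
- **A criterion for generalization.** Size-independent learning is possible if and only if the joint law of the players' final infosets has bounded approximate rank (Corollary 3.6).
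- **An explicit optimal rate.** A second algorithm has regret $\widetilde{\mathcal O}((K\Lambda)^{1/4}T^{3/4}+\sqrt{KdT})$. We prove a lower bound matching the leading term in $K$, $\Lambda$ and $T$ (Section 4).

Both upper bounds hold with high probability. They therefore give uncoupled learning of Nash equilibria in zero-sum games and of coarse correlated equilibria in multi-player general-sum games. These are the two extensions proposed at the end of [S].

**Table 1:** Regret bounds, with factors polynomial in $H$ omitted.

| Algorithm | Side information | Regret |
|---|---|---|
| Balanced FTRL (Fiegel et al., 2023) | own tree | $\widetilde{\mathcal O}(\sqrt{XAT})$ |
| LSFTRL [S] | composite features, every episode | $\widetilde{\mathcal O}(\sqrt{XdT})$ or $\widetilde{\mathcal O}(\sqrt{\lambda dT})$ |
| Spectral OMD (this paper) | transitions | $\widetilde{\mathcal O}(ABKLd^{3/2}\,T\varepsilon_T)$ |
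| Lower bound, every game form | transitions | $\widetilde\Omega(K^{-3/2}\,T\varepsilon_T)$ |
| Particle Exp4 (this paper) | transitions | $\widetilde{\mathcal O}((K\Lambda)^{1/4}T^{3/4}+\sqrt{KdT})$ |
| Lower bound, leakage $\Lambda$ | transitions | $\Omega((K\Lambda)^{1/4}T^{3/4})$ |

### 1.1 Related Work

**Learning against an opponent.** Tabular IIEFGs with trajectory feedback are studied by Kozuno et al. (2021), Bai et al. (2022), Fiegel et al. (2023) and Zhang (2026). Their bounds grow with $X$. In Markov games, Liu et al. (2022) and Zhan et al. (2023) compete with the best fixed policy when the opponent's policies are revealed. Bard et al. (2013) run Exp4 over a portfolio of counter-strategies in poker. Our second algorithm has that form, with a portfolio that provably competes with all policies.

**Adversarial contextual bandits.** Our estimator uses a policy-weighted covariance matrix, as do Neu & Olkhovskaya (2020) and [S]. Its bonuses follow Bartlett et al. (2008) and Neu et al. (2024). The latter work assumes a fixed context distribution and a given kernel with decaying eigenvalues. Here the opponent also influences which infosets are reached, and no smoothness is assumed. The exponents in $K^{1/4}T^{3/4}$ are those of the lower bound of Abe & Long (1999) for dimension-free linear bandits.

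**Approximate rank.** We use Grothendieck's theorem and a thresholded version of the change of density of Lewis (1978). Certifying linear estimators by Gaussian priors is an established idea in statistics (Juditsky & Nemirovski, 2018). The tensoring argument in Theorem 3.5 goes back to Barak et al. (2011). Anderson et al. (2025) prove the analogous spectral statement for signed graphs.

## 2 Preliminaries

**Partially Observable Markov Games.** We use the finite, tree-structured, perfect-recall model of [S], with $A,B\ge2$. At step $h$ the state $s_h$ is hidden. The learner sees an infoset $x_h$ and plays $a_h$. Simultaneously, the opponent sees $y_h$ and plays $b_h$. The tree, infosets and transitions constitute the *game form*.

**Assumption 2.1** (Linear payoff). *An episode ends with a payoff $R\in[-1,1]$ of conditional mean $\langle\phi(s_H,a_H,b_H),\theta\rangle$, where $\phi,\theta\in\mathbb R^d$, $\|\phi\|_2\le1$ and $\|\theta\|_2\le\sqrt d$. The learner knows the game form and $\phi$, but not $\theta$.*

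The stage rewards of [S] reduce to this case. Set $R=H^{-1}\sum_hr_h$ and stack the features and the parameters, each scaled by $H^{-1/2}$. Our upper bounds then apply with $d$ replaced by $dH$ and regret multiplied by $H$.

Some knowledge of the transitions is necessary; in [S] it enters through the composite features. Without it, the hidden state could store the payoff of each action, which encodes an arbitrary contextual bandit with $d=1$.

**Sequence-form Representations.** Call $\sigma=(x_H,a_H)$ and $\tau=(y_H,b_H)$ the players' *views*. Let $P(\sigma,\tau)$ be their law under uniform play, with marginals $p,q$. Let $\bar P(x,y)$ be the law of $(x_H,y_H)$ under uniform play, with marginals $\bar p,\bar q$. Views of marginal zero never occur and are discarded.

We represent policies by rescaled realization plans
$$u(\sigma)=K\mu_{1:H}(\sigma)\in[0,K],\qquad v(\tau)=L\nu_{1:H}(\tau)\in[0,L].$$
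These range over polytopes $\mathcal U,\mathcal V$, and uniform play is the all-ones vector $\mathbf 1$. The conditional mean $\phi(\sigma,\tau)$ of the feature given both views does not depend on the policies, and
$$\Pr(\sigma,\tau)=u(\sigma)P(\sigma,\tau)v(\tau),\qquad V(u,v):=\mathbb E R=u^\top M(v\otimes\theta),\tag{1}$$
where $M(\sigma,(\tau,i))=P(\sigma,\tau)\phi_i(\sigma,\tau)$. Note that $\|v\otimes\theta\|_\infty\le L\sqrt d$ and $|M(v\otimes\theta)|\le Lp$. Products, quotients and inequalities between vectors are entrywise.

**Regret Minimization.** In episode $t$ the learner picks $u_t$, and the opponent picks $v_t$ knowing $u_t$ and the past. The learner observes only its view $\sigma_t$ and the payoff $R_t$. Its regret is
$$\mathfrak R_T=\max_{u\in\mathcal U}\sum_{t=1}^T\big(V(u,v_t)-V(u_t,v_t)\big).$$
The *minimax regret of a game form* is $\mathfrak R^\star_T=\sup_\phi\inf_{\rm Alg}\sup\mathbb E\,\mathfrak R_T$. The inner supremum is over opponents and payoff laws satisfying Assumption 2.1.

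**Dimension of a Game Form.** Let $\|N\|_{\infty\to1}=\max_{|f|,|g|\le1}f^\top Ng$. Let $N_J$ denote $N$ with the rows outside $J$ set to zero.

**Definition 2.2.** *The approximate rank and the trimmed rank of a matrix are*
$$\mathrm{rk}_\varepsilon(N)=\min_{\|N-N_0\|_{\infty\to1}\le\varepsilon}\mathrm{rank}(N_0),\qquad \mathrm{trk}_\varepsilon(N)=\sup_{0<\rho\le1}\ \rho\min_{I:\,\Pr(I)\le\rho}\mathrm{rk}_\varepsilon(N_{I^c}),$$
*where sets of rows are measured by $p$ or $\bar p$ as appropriate. The dimension and the critical accuracy of a game form are*
$$\dim_\varepsilon=\sup_{|N|\le\bar P}\mathrm{trk}_\varepsilon(N),\qquad \varepsilon_T=\inf\{\varepsilon>0:\dim_\varepsilon\le T\varepsilon^2\}.$$

Trimming discounts rank that sits on rarely reached infosets. We have $\dim_1=0$. Taking $N=\bar P$ and $\rho=1/2$ shows that $\dim_\varepsilon\ge1/2$ for $\varepsilon<1/2$. Hence $1/(2\sqrt T)\le\varepsilon_T\le1$.

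**Additional Notations.** For weights $\alpha$, write $\langle f,g\rangle_\alpha=\sum\alpha fg$, with norm $\|\cdot\|_\alpha$. The expectation $\mathbb E_t$ conditions on the past and on $(u_t,v_t)$. Tildes hide logarithms of $d,K,L,T,1/\varepsilon,1/\delta$, but never of the number of states or infosets.

## 3 Spectral Online Mirror Descent

### 3.1 Linear Payoff Estimator

We replace composite features by features that serve all opponent policies at once.

**Lemma 3.1.** *Let $\varepsilon\in(0,1/2]$, $n=\lceil\log_2(1/\varepsilon)\rceil+1$ and $\rho_i=2^{1-i}$. In polynomial time one can compute a partition $J_1,\dots,J_n$ of the learner's views, weights $\alpha$, and subspaces $\mathcal F_i\subseteq\mathbb R^{J_i}$ such that:*

1. *$\alpha\ge p/\rho_i$ on $J_i$, and $\alpha(J_i)\le3$;*
2. *$k:=\sum_i\rho_i\dim\mathcal F_i\le2+n\log^2(d/\varepsilon^2)\,\mathrm{trk}_\varepsilon(M)$;*
3. *for every $v\in\mathcal V$ and every admissible $\theta$, the function $M(v\otimes\theta)/\alpha$ is within $20L\sqrt{nd}\,\varepsilon$ of $\mathcal F=\bigoplus_i\mathcal F_i$ in $\|\cdot\|_\alpha$.*

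The proof is in Appendix A. Concatenate bases of the $\mathcal F_i$ to obtain a feature vector $\psi(\sigma)$. With $m_t=\alpha u_t$, define for $\sigma\in J_i$
$$Q_t=\sum_{\sigma'} m_t(\sigma')\psi(\sigma')\psi(\sigma')^\top,\qquad \hat g_t(\sigma)=\psi(\sigma)^\top Q_t^{-1}\psi(\sigma_t)R_t,\qquad \kappa_t(\sigma)=\rho_i\,\psi(\sigma)^\top Q_t^{-1}\psi(\sigma).$$
The matrix $Q_t$ does not involve the opponent. Let $Z_t$ be $\hat g_t$ clipped to $[-1/\eta,1/\eta]$, and define the optimistic estimate
$$\mathrm{bon}_t=\frac{\gamma}{u_t}+2\eta L\kappa_t,\qquad \tilde g_t(\sigma)=\begin{cases}Z_t(\sigma)+\mathrm{bon}_t(\sigma)&\text{if }\mathrm{bon}_t(\sigma)\le L,\\ L&\text{otherwise.}\end{cases}\tag{2}$$

### 3.2 Algorithm Description

Let $D(u\|u')=\sum\alpha\,(u\log(u/u')-u+u')$.

---
**Algorithm 1** Spectral OMD

1. Given $\varepsilon,\delta,T$, compute the objects of Lemma 3.1.
2. Set $u_1=\mathbf 1$, $\gamma=4KL\sqrt d\,\varepsilon$ and $\eta=L^{-1}\sqrt{\log(3K/\delta)/((k+1)T)}$.
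3. For $t=1,\dots,T$: play $u_t$, observe $(\sigma_t,R_t)$, form $\tilde g_t$ by (2), and set $u_{t+1}=\arg\min_{u\in\mathcal U}D(u\|u_te^{\eta\tilde g_t})$.
---

The iterates are positive because $\mathbf 1\in\mathcal U$. Each update is a convex program over the sequence-form polytope, and we analyze exact updates. For finite precision, project onto $(1-1/T)\mathcal U+\mathbf 1/T$ instead. This adds at most $2$ to the regret and makes $D$ polynomially Lipschitz, so inverse-polynomial accuracy suffices.

### 3.3 Analysis

**Theorem 3.2.** *Against any opponent, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathfrak R_T\le84\,nKL\Big(\sqrt{(k+1)T\log(3K/\delta)}+\sqrt d\,\varepsilon T\Big).$$

For the converse, fix maps $\mathrm{sg}$ from each action set onto $\{\pm1\}$. Given $|N|\le\bar P$, the *sign game of $N$* has payoff $R\in\{\pm1\}$ with mean
$$\mathrm{sg}(a_H)\,\mathrm{sg}(b_H)\,N(x_H,y_H)/\bar P(x_H,y_H).$$
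It satisfies Assumption 2.1 with a single feature and a known parameter.

**Theorem 3.3.** *Let $|N|\le\bar P$, $\varepsilon\in(0,1]$, $\iota=2\log(2/\varepsilon)$ and $\iota'=\log(1+13K^3T\iota)$. Call a game hard if every algorithm faces some fixed opponent policy against which*
$$\mathbb E\,\mathfrak R_T\ge\frac{\varepsilon T}{8\sqrt{\log(30K/\varepsilon^2)}}.$$

1. *If $\mathrm{rk}_{2\varepsilon}(N)\ge13K^3\varepsilon T$, the sign game of $N$ is hard.*
2. *If $\mathrm{trk}_{4\varepsilon}(N)>12\iota\iota'K^3\varepsilon^2T$, the sign game of some $N'$ with $|N'|\le|N|$ is hard.*

These theorems are proved in Appendices B and C. Together they give our main result.

**Theorem 3.4.** *For every game form and every $T$,*
$$\widetilde\Omega\big(K^{-3/2}\,T\varepsilon_T\big)\le\mathfrak R_T^\star\le\widetilde{\mathcal O}\big(ABKLd^{3/2}\,T\varepsilon_T\big).$$
*Algorithm 1 attains the upper bound in polynomial time, without knowing $\varepsilon_T$.*

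The dimension is a supremum over payoffs, but it is controlled by the single matrix $\bar P$.

**Theorem 3.5.** *For every $\varepsilon\in(0,1]$,*
$$\varepsilon\,\mathrm{rk}_{2\varepsilon}(\bar P)\le\dim_\varepsilon\le32\,\varepsilon^{-2}\,\mathrm{rk}_{\varepsilon^2/64}(\bar P).$$

**Corollary 3.6.** *For a family of game forms with fixed $H,A,B,d$, the following are equivalent:*

1. *$\mathfrak R^\star_T/T\to0$ uniformly over the family;*
2. *the same holds for the single known payoff $\mathrm{sg}(a_H)\mathrm{sg}(b_H)$;*
3. *for every $\varepsilon>0$, $\mathrm{rk}_\varepsilon(\bar P)$ is bounded over the family.*

These three results are proved in Appendix D.

**Remark 3.7.** Fix $H,A,B,d$. If the players receive independent private signals and all past actions are public, then $\bar P$ has rank at most $(AB)^{H-1}$. The regret is then $\widetilde{\mathcal O}(T^{3/4})$ for any number of signals and any feature map. Dependent signals are also covered. For example, take $H=1$, let $x$ be uniform on $\{\pm1\}^m$, and let $y$ flip each bit independently with probability $1/4$. The normalized singular values of $\bar P$ are $2^{-|S|}$ for $S\subseteq[m]$, so $\mathrm{rk}_\varepsilon(\bar P)\le(m+1)^{\log_2(1/\varepsilon)}$. Any fixed accuracy therefore takes only $\mathrm{polylog}(X)$ episodes.

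**Technique Overview.** The opponent can change its policy at every infoset independently, but most such changes cancel when averaged over what the learner cannot see. The upper bound regresses on the directions that survive. For the lower bound, large singular values are not enough, because singular vectors may be spiky while policies are bounded. We reweight rows and columns to minimize a spectral potential. Its first-order conditions force the singular vectors to be flat, so that a Gaussian combination of them is nearly a valid opponent policy. A further penalty damps those rare infosets whose payoffs would reveal this policy too quickly.

## 4 Particle Exponential Weights

Theorem 3.4 leaves powers of $K$, $L$ and $d$ undetermined. We now obtain a sharp rate in terms of an explicit parameter.

### 4.1 Algorithm Description

Fix a positive vector $\pi$ with $\sum_\sigma u(\sigma)\pi(\sigma)\le1$ for all $u\in\mathcal U$. One choice is $\pi=p$. Another is $p^\star_{1:H}/K$, for a balanced transition $p^\star$ as in [S]. Define the *leakage*
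$$\Lambda=\max_{v\in\mathcal V}\sum_\tau v(\tau)\omega(\tau),\qquad \omega(\tau)=\max_\sigma\frac{P(\sigma,\tau)}{\pi(\sigma)}.$$
Moving $\max_\sigma$ outside the sum gives the ratio of reach probabilities that $\lambda$ bounds in [S]. With the maximum inside, $\Lambda$ is a sequential version of exponentiated maximal leakage (Issa et al., 2020).

An *expert* is a pair $e=(C,\vartheta)$. Here $C=(C_\tau)$ is a vector of nonnegative integer particle counts. The vector $\vartheta$ lies in a $1/T$-net of the parameter ball, of size at most $(3dT)^d$. Let $r_\vartheta(\sigma,\tau)$ be $\langle\phi(\sigma,\tau),\vartheta\rangle$ clipped to $[-1,1]$. The expert plays a best response to its particles:
$$u_e\in\arg\max_{u\in\mathcal U}\sum_{\sigma,\tau}u(\sigma)P(\sigma,\tau)r_\vartheta(\sigma,\tau)\frac{C_\tau}{\omega(\tau)}.$$

---
**Algorithm 2** Particle Exp4

1. Set $n_0=\sqrt{T\log(3K)/(K\Lambda\log(eL))}$, $J=n_0\Lambda\log(eL)+d\log(3dT)+\log(3/\delta)$ and $\eta=\sqrt{J/(KT)}$.
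2. Let $\mathsf Q_1$ be the law under which $\vartheta$ is uniform and the $C_\tau\sim\mathrm{Poisson}(n_0\omega(\tau))$ are independent.
3. For $t=1,\dots,T$: play $u_t=\mathbb E_{e\sim\mathsf Q_t}u_e$, set $\ell_t=(1-R_t)/2$, and update
$$\hat\ell_t(e)=\frac{u_e(\sigma_t)\ell_t}{u_t(\sigma_t)+\eta K},\qquad \mathsf Q_{t+1}(e)\propto\mathsf Q_t(e)\exp(-\eta\hat\ell_t(e)).$$
---

The update is Exp4 with implicit exploration (Neu, 2015). Algorithm 2 is not computationally efficient.

### 4.2 Analysis

**Theorem 4.1.** *Against any opponent, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathfrak R_T\le18\big(K\Lambda\log(3K)\log(eL)\big)^{1/4}T^{3/4}+15\sqrt{KT\big(d\log(3dT)+\log(3/\delta)\big)}.$$
*Algorithm 1 achieves $\widetilde{\mathcal O}(KL\sqrt d\,\Lambda^{1/4}T^{3/4})$ in polynomial time.*

**Remark 4.2.** Suppose each player is dealt $c$ of $m$ cards and all past actions are public. With $\pi=p$,
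$$\Lambda=(AB)^{H-1}\binom mc\Big/\binom{m-c}c.$$
For $m=52$, the ratio of binomials is below $2$ when $c=5$ and below $79$ when $c=13$. The numbers of hands are about $2.6\times10^6$ and $6.4\times10^{11}$.

**Corollary 4.3.** *Suppose every player in a multi-player general-sum game with linear payoffs runs Algorithm 2, treating the others as one opponent. After*
$$T=\widetilde{\mathcal O}\Big(\max_i\big(K_i\Lambda_i/\varepsilon^4+K_id/\varepsilon^2\big)\Big)$$
*episodes, the uniform mixture of the played profiles is an $\varepsilon$-coarse correlated equilibrium with high probability. In a two-player zero-sum game, the average plans form a $2\varepsilon$-Nash equilibrium.*

*Proof.* A profile of the other players is a policy of a single perfect-recall opponent who sees all their infosets. Theorem 4.1 does not use the opponent's payoff. Apply it to each player with a union bound, followed by the standard conversion from regret to equilibrium. ∎

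**Technique Overview.** The best fixed policy is a best response to the opponent's average plan. A Poisson version of Maurey's sampling argument replaces that plan by about $n_0\Lambda$ particles. The locations of the particles can be drawn from the known transitions. Only their actions must be learned, at a cost of $\log(eL)$ each. The proof is in Appendix E.

### 4.3 Regret Lower Bound

**Theorem 4.4.** *For all $A,B\ge2$, $H\ge1$, integers $\Lambda\ge1$ and $T\ge K\Lambda$, there is a game with leakage $\Lambda$, $d=1$ and known $\theta$ in which every algorithm faces some fixed opponent policy with*
$$\mathbb E\,\mathfrak R_T\ge\tfrac1{40}(K\Lambda)^{1/4}T^{3/4}.$$

The proof is in Appendix F. Hence the minimax regret over games of leakage at most $\Lambda$ is $\widetilde\Theta((K\Lambda)^{1/4}T^{3/4})$ whenever $T\ge K\max\{\Lambda,d^2/\Lambda\}$. In particular, the size-independent $\sqrt T$ rate sought in the offline setting is impossible online, even when $\Lambda=1$.

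## 5 Conclusion

Against a hidden opponent, the cost of learning a linear IIEFG is governed by the information the players share. For fixed $H,A,B,d$, we determined this cost for every game form up to powers of $\log T$ and attained it in polynomial time. Three questions remain open: the exact dependence on $K$, $L$ and $d$ for each form, an efficient algorithm matching Theorem 4.1, and a running time independent of the size of the game.

## A Construction of the Features

For positive weights, let $N^{\alpha,\beta}(x,y)=N(x,y)/\sqrt{\alpha(x)\beta(y)}$, with singular values $s_1\ge s_2\ge\cdots$. If $\alpha$ and $\beta$ have total mass at most one, then $\|N\|_{\infty\to1}\le\|N^{\alpha,\beta}\|_{\rm op}$. Truncating the singular value decomposition therefore gives
$$\mathrm{rk}_\varepsilon(N)\le\#\{j:s_j(N^{\alpha,\beta})>\varepsilon\}.\tag{3}$$

We use two forms of Grothendieck's theorem, whose real constant is less than $2$ (Pisier, 2012, Section 2). For every real matrix $E$:

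- **(G1)** For all vectors $a_x,b_y$ in a Hilbert space, $\sum E(x,y)\langle a_x,b_y\rangle\le2\|E\|_{\infty\to1}\max_x\|a_x\|\max_y\|b_y\|$.
- **(G2)** There are probability vectors $\alpha_E,\beta_E$ such that $f^\top Eg\le2\|E\|_{\infty\to1}\|f\|_{\alpha_E}\|g\|_{\beta_E}$ for all $f,g$.

*Proof of Lemma 3.1.* Put $q_d(\tau,i)=q(\tau)/d$ and $\iota_0=\log(d/\varepsilon^2)>1$. By Cauchy–Schwarz,
$$f^\top Mg\le\sqrt d\,\|f\|_p\|g\|_{q_d}.\tag{4}$$

**A convex program.** For each $i<n$, minimize
$$F=\sum_j\log_+\frac{s_j(M^{\alpha'e^z,\beta})}{3\varepsilon}$$
over $\alpha'\ge p$ and $\beta\ge q_d$, each of total mass at most $2$, and over $0\le z\le\iota_0$ with $\sum pz\le2^{-i}$.

The feasible set is convex in $(\log\alpha',\log\beta,z)$. So is $F$. Indeed, $F$ is the maximum over $r\ge0$ of $\log\|\wedge^rM^{\alpha'e^z,\beta}\|_{\rm op}-r\log(3\varepsilon)$. The compound matrix has the form $e^{D_1}(\wedge^rM)e^{D_2}$, with $D_1,D_2$ diagonal and linear in the variables. Its log-norm is convex by the three-lines theorem, since imaginary shifts multiply it by unitaries.

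The function $F$ is polynomially Lipschitz. The feasible set has polynomial diameter and contains a cube of side $2^{-i}$. The ellipsoid method therefore finds a point within $1$ of the minimum in polynomial time.

**Its value.** Choose $I$ with $p(I)\le2^{-i}/\iota_0$ and $r:=\mathrm{rk}_\varepsilon(M_{I^c})\le2^i\iota_0\,\mathrm{trk}_\varepsilon(M)$. Write $M=M_I+N_0+E$ with $\mathrm{rank}(N_0)=r$ and $\|E\|_{\infty\to1}\le\varepsilon$. Take $\alpha'=p+\alpha_E$, $\beta=q_d+\beta_E$ and $z=\iota_0\mathbf 1_I$.

After normalization, $M_I$ has norm at most $e^{-\iota_0/2}\sqrt d=\varepsilon$ by (4), and $E$ has norm at most $2\varepsilon$ by (G2). Thus $s_{r+1}\le3\varepsilon$. Since $s_1\le\sqrt d$, this point has $F\le r\iota_0/2$. The computed point therefore has value
$$F_i\le1+2^{i-1}\iota_0^2\,\mathrm{trk}_\varepsilon(M).\tag{5}$$

**The blocks.** Let $I_i=\{z>1\}$ at the computed point, so that $p(I_i)\le2^{-i}$. Set $I_n=\emptyset$ and $J_i=(I_1\cap\dots\cap I_{i-1})\setminus I_i$. These sets partition the views, and $p(J_i)\le\rho_i$.

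For $i<n$, put $\alpha=\alpha'+p/\rho_i$ on $J_i$. The matrix $M_{J_i}^{\alpha,\beta}$ arises from $M^{\alpha'e^z,\beta}$ by multiplying rows by factors in $[0,\sqrt e]$. At most $F_i$ of its singular values therefore exceed $3e^{3/2}\varepsilon$. Let $\mathcal F_i$ be the span of the corresponding left singular vectors, divided by $\sqrt\alpha$. On $J_i$, the $\|\cdot\|_\alpha$-distance from $Mw/\alpha$ to $\mathcal F_i$ is at most
$$3e^{3/2}\varepsilon\|w\|_\beta\le20\varepsilon\|w\|_\infty.$$

On $J_n$, put $\alpha=p/\rho_n$ and $\mathcal F_n=\{0\}$. There $|M(v\otimes\theta)/\alpha|\le L\rho_n\le L\varepsilon$ and $\alpha(J_n)\le1$.

Item 1 holds by construction, item 2 follows from (5), and item 3 follows by summing squared distances over the blocks. ∎

## B Proof of Regret Guarantee of Spectral OMD

*Proof of Theorem 3.2.* If $\eta L>1$, the bound exceeds $2T$. So assume $\eta L\le1$.

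Let $g_t=M(v_t\otimes\theta)/\alpha$. Then $V(u,v_t)=\langle u,g_t\rangle_\alpha$ and $|g_t|\le L$. Put $\Gamma=3nK$, so that $\sum\alpha\le3n$ and $\sum m_t\le\Gamma$.

### B.1 Properties of the Estimator

By (1), $\mathbb E_t[R_t\psi(\sigma_t)]=\sum m_tg_t\psi$. Hence $\bar g_t:=\mathbb E_t\hat g_t$ is the orthogonal projection of $g_t$ onto $\mathcal F$ in $\|\cdot\|_{m_t}$. Since $m_t\le K\alpha$, the residual $e_t=g_t-\bar g_t$ satisfies
$$\|e_t\|_{m_t}^2\le\zeta^2:=400\,nKL^2d\varepsilon^2.$$

On $J_i$, the law of $\sigma_t$ is at most $Lu_tp\le L\rho_im_t$. Since $Q_t$ is block diagonal,
$$\mathbb E_t\hat g_t^2\le L\kappa_t,\qquad\sum m_t\kappa_t=k.$$
Finally, $|Z_t-\hat g_t|\le\eta\hat g_t^2$, so $|\mathbb E_tZ_t-\bar g_t|\le\eta L\kappa_t$.

### B.2 Optimism

Let $\xi_t=g_t-\tilde g_t-u_te_t^2/(4\gamma)$. We claim that $\mathbb E_te^{\eta\xi_t(\sigma)}\le1$ for each $\sigma$.

If $\mathrm{bon}_t>L$, then $\xi_t\le0$. Otherwise, $e_t\le\gamma/u_t+u_te_t^2/(4\gamma)$ gives $\xi_t\le\bar g_t-Z_t-2\eta L\kappa_t$. The claim then follows from
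$$\mathbb E_te^{-\eta Z_t}\le1-\eta\mathbb E_tZ_t+\eta^2\mathbb E_tZ_t^2\le\exp(-\eta\bar g_t+2\eta^2L\kappa_t).$$

Thus $W=\exp(\eta\sum_t\xi_t)$ has mean at most one at each view. With probability at least $1-\delta/2$, its $\alpha$-weighted average is at most $2/\delta$. On this event, Jensen's inequality gives, for all $u\in\mathcal U$,
$$\eta\sum_t\langle u,\xi_t\rangle_\alpha\le K\sum\alpha\log(1+W)\le\Gamma\log(3/\delta).$$
Therefore
$$\sum_tV(u,v_t)\le\sum_t\langle u,\tilde g_t\rangle_\alpha+\frac{\Gamma\log(3/\delta)}\eta+\frac{TK\zeta^2}{4\gamma}.\tag{6}$$

### B.3 Bounding the Penalty Term

Let $Y_t=\eta^{-1}\sum m_t(e^{\eta\tilde g_t}-1)$. The Pythagorean inequality for Bregman projections gives
$$D(u\|u_{t+1})\le D(u\|u_te^{\eta\tilde g_t})=D(u\|u_t)-\eta\langle u,\tilde g_t\rangle_\alpha+\eta Y_t.$$
Since $D(u\|\mathbf 1)\le\Gamma\log K$,
$$\sum_t\langle u,\tilde g_t\rangle_\alpha\le\frac{\Gamma\log K}\eta+\sum_tY_t.\tag{7}$$

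### B.4 Bounding the Stability Term

In both cases of (2),
$$|\eta\tilde g_t|\le2,\qquad\mathbb E_t\tilde g_t\le g_t+|e_t|+2\,\mathrm{bon}_t,\qquad\mathbb E_t\tilde g_t^2\le2L\kappa_t+2L^2.$$
Hence $\mathbb E_t\sum m_t\tilde g_t^2\le S:=2Lk+2L^2\Gamma$. Also $\sum m_t|e_t|\le\sqrt\Gamma\zeta$ and $\sum m_t\mathrm{bon}_t\le3n\gamma+2\eta Lk$.

For $|x|\le2$ we have $e^x-1\le x+2x^2$ and $|e^x-1|\le4|x|$. It follows that
$$\mathbb E_tY_t\le V(u_t,v_t)+\sqrt\Gamma\zeta+6n\gamma+4\eta S,\qquad|Y_t|\le8\Gamma/\eta,\qquad\mathbb E_tY_t^2\le16\Gamma S.$$
With $s=\eta/(8\Gamma)$, we get $\mathbb E_te^{sY_t}\le\exp(s\mathbb E_tY_t+s^2\mathbb E_tY_t^2)$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_tY_t\le\sum_t\mathbb E_tY_t+2\eta ST+8\Gamma\log(2/\delta)/\eta.$$

Combining this with (6) and (7),
$$\mathfrak R_T\le\frac{9\Gamma\log(3K/\delta)}\eta+6\eta ST+T\Big(\sqrt\Gamma\zeta+6n\gamma+\frac{K\zeta^2}{4\gamma}\Big).$$
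Since $S\le2L^2\Gamma(k+1)$, the first two terms total at most $63nKL\sqrt{(k+1)T\log(3K/\delta)}$. The last term is at most $(35+24+25)\,nKL\sqrt d\,\varepsilon T$. ∎

## C Proof of the Lower Bound for Every Game Form

### C.1 Flat Singular Vectors

Fix $\varepsilon\in(0,1]$ and a continuous nondecreasing function $\chi$ that is $0$ on $[0,\varepsilon]$ and $1$ on $[2\varepsilon,\infty)$. Let $\Phi(r)=\int_0^r\chi(\sqrt w)\,dw/w$.

For $|N|\le\bar P$ and probability vectors $\alpha\ge\bar p/2$, $\beta\ge\bar q/2$, take a singular value decomposition $N^{\alpha,\beta}=\sum_js_jf_jg_j^\top$. Define
$$F_N(\alpha,\beta)=\sum_j\Phi(s_j^2),\qquad\chi_j=\chi(s_j),\qquad k=\sum_j\chi_j,\qquad l(x)=\sum_j\chi_jf_j(x)^2.$$
By (3), $k\ge\mathrm{rk}_{2\varepsilon}(N)$. Cauchy–Schwarz gives $s_1\le2$, so $F_N\le\iota k$. A minimizer of $F_N$ exists by compactness. We call it a *flat pair* for $N$.

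**Lemma C.1.** *At a flat pair with $k>0$,*
$$l\le2k\alpha,\qquad\sum_j\chi_jg_j^2\le2k\beta,\qquad\alpha\le\bar p/2+l/k.$$

*Proof.* Let $G=N^{\alpha,\beta}(N^{\alpha,\beta})^\top$, so that $F_N=\mathrm{tr}\,\Phi(G)$. Since $\Phi$ is continuously differentiable,
$$\frac{\partial F_N}{\partial\alpha(x)}=-\frac{(G\Phi'(G))_{xx}}{\alpha(x)}=-\frac{l(x)}{\alpha(x)}.$$
Let $\varrho=\max_xl(x)/\alpha(x)$. As $\sum l=k$, we have $\varrho\ge k$.

Every $x$ with $\alpha(x)>\bar p(x)/2$ has $l(x)=\varrho\alpha(x)$. Otherwise, moving mass from $x$ to a maximizer of $l/\alpha$ would decrease $F_N$. This proves the third inequality. Such $x$ carry $\alpha$-mass at least $1/2$, so $k\ge\varrho/2$, which proves the first. The second follows by symmetry. ∎

### C.2 A Gaussian Opponent

**Lemma C.2.** *Take a flat pair for $N$. The sign game of $N$ is hard if either*

*(a) $k\ge13K^3\varepsilon T$, or*

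*(b) $\alpha\le\bar p/\rho'$ and $\rho'k\ge4K^3\varepsilon^2T$ for some $\rho'\in(0,1]$.*

*Proof.* For $\xi\in[-1,1]^{\mathcal Y_H}$, let the opponent play uniformly before step $H$, and then so that $\mathbb E[\mathrm{sg}(b_H)\mid y_H]=\xi(y_H)$. The value of $u$ is $\bar u^\top N\xi$, where
$$\bar u(x)=A^{-1}\sum_au(x,a)\,\mathrm{sg}(a)\in[-K,K].$$
Playing uniformly before step $H$ and then matching the sign of $N\xi$ earns $\|N\xi\|_1$.

**The prior.** Put $c=1/(2\sqrt{\log(30K/\varepsilon^2)})\le1/4$ and $\Delta=c\varepsilon$. With independent standard Gaussians $G_j$, let
$$\xi^0=\frac{c}{\sqrt{k\beta}}\sum_{j:\chi_j>0}\sqrt{\chi_j}\,\frac{\varepsilon}{s_j}\,G_jg_j,\qquad\text{so that}\qquad N\xi^0=\Delta\sqrt{\frac\alpha k}\sum_j\sqrt{\chi_j}\,G_jf_j.$$
Let $\xi$ be $\xi^0$ clipped to $[-1,1]$. By Lemma C.1, each $\xi^0(y)$ has variance at most $2c^2$. A centered Gaussian $Z$ of variance $s^2$ satisfies $\mathbb E(|Z|-1)_+\le se^{-1/(2s^2)}$. Using $|N|\le\bar P$, we obtain
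$$\mathbb E\|N(\xi-\xi^0)\|_1\le\sqrt2\,c\,e^{-1/(4c^2)}\le\frac{\Delta\varepsilon}{20K}.\tag{8}$$
Lemma C.1 and Cauchy–Schwarz give $\sqrt{k/2}\le\sum\sqrt{\alpha l}\le\sqrt k$. Hence
$$0.56\Delta\le\mathbb E\|N\xi^0\|_1=\Delta\sqrt{\frac{2}{\pi k}}\sum\sqrt{\alpha l}\le0.8\Delta.\tag{9}$$

**The information.** Let $\mathcal I$ be the mutual information between $(G_j)$ and the learner's seed and observations. Given $u_t$, the law of $\sigma_t$ is $u_tp$, whatever $\xi$ is. Given $\sigma_t=(x,a)$, the payoff is a sign with mean $\mathrm{sg}(a)m(x)$, where $m=N\xi/\bar p\in[-1,1]$. Its divergence from a fair sign is at most $m(x)^2$. Comparing with $\xi=0$ and applying the chain rule gives
$$\mathcal I\le TK\,\mathbb E\sum\bar p\,m^2.$$

In case (a), use $m^2\le|m|$. By (8) and (9), $\mathcal I\le TK\varepsilon/4\le k/(52K^2)$.

In case (b), let $m_0=N\xi^0/\bar p$ and use $m^2\le m_0^2+2|m-m_0|$. We have
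$$\mathbb E\sum\bar p\,m_0^2=\frac{\Delta^2}k\sum\frac{\alpha l}{\bar p}\le\frac{\Delta^2}{\rho'}.$$
With (8), this gives $\mathcal I\le TK\varepsilon^2(\tfrac1{16}+\tfrac1{80})/\rho'\le k/(52K^2)$.

**The regret.** For any fixed $\bar u$ with $|\bar u|\le K$, the variable $\bar u^\top N\xi^0$ is a centered Gaussian. By Bessel's inequality, its variance is at most $K^2\Delta^2/k$. The Donsker–Varadhan inequality therefore gives
$$\mathbb E\,\bar u_t^\top N\xi^0\le K\Delta\sqrt{2\mathcal I/k}\le\Delta/5.$$
By (8) and (9), the expected regret in each episode is at least
$$(0.56-0.05)\Delta-(0.2+0.05)\Delta\ge\Delta/4.$$
Some fixed $\xi$ thus forces expected regret at least $\Delta T/4$. ∎

### C.3 Proof of Theorem 3.3

Part 1 is Lemma C.2(a), since $k\ge\mathrm{rk}_{2\varepsilon}(N)$.

For part 2, take a flat pair for $N$. If its $k$ is at least $13K^3T$, Lemma C.2(a) applies with $N'=N$. Otherwise $\log(1+\min F_N)\le\iota'$. Choose $\rho\in(0,1]$ with
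$$\rho\min_{\bar p(I)\le\rho}\mathrm{rk}_{4\varepsilon}(N_{I^c})>12\iota\iota'K^3\varepsilon^2T.\tag{10}$$

For $z\ge0$, let $N^z(x,y)=e^{-z(x)/2}N(x,y)$. Minimize
$$\log\big(1+F_{N^z}(\alpha,\beta)\big)+\frac{\iota'}\rho\sum\bar p\,z$$
jointly over $(\alpha,\beta,z)$. The minimum is attained, and taking $z=0$ shows that it is at most $\iota'$. At a minimizer, $(\alpha,\beta)$ is a flat pair for $N'=N^z$. From now on, $k$ and $l$ refer to this pair.

We have $\sum\bar pz\le\rho$, so $I=\{z>1\}$ has $\bar p(I)\le\rho$. The matrix $N_{I^c}$ arises from $N'$ by multiplying rows by factors in $[0,\sqrt e]$. Hence
$$\mathrm{rk}_{4\varepsilon}(N_{I^c})\le\mathrm{rk}_{2\varepsilon}(N')\le k.$$
By (10), $k\ge1$ and $\rho k>12\iota\iota'K^3\varepsilon^2T$.

The derivative of $F_{N^z}$ in $z(x)$ is $-l(x)$, by the computation in Lemma C.1. Increasing $z(x)$ cannot decrease the objective, so
$$l\le(1+F_{N'})\frac{\iota'\bar p}\rho\le\frac{2k\iota\iota'\bar p}\rho.$$
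Lemma C.1 now gives $\alpha\le3\iota\iota'\bar p/\rho$. Lemma C.2(b) applies with $\rho'=\rho/(3\iota\iota')$. ∎

## D Proof of the Characterization

*Proof of Theorem 3.4.* **Upper bound.** The matrix $M$ is a sum of $ABd$ pieces, indexed by $(a_H,b_H,i)$. Each piece is a zero-padded copy of $N/(AB)$ for some $|N|\le\bar P$. Trim each piece at level $\rho/(ABd)$ and delete the union of the trimmed infosets. This shows that
$$\mathrm{trk}_{d\varepsilon'}(M)\le(ABd)^2\dim_{\varepsilon'}.\tag{11}$$

Take $\varepsilon'=2\varepsilon_T$, so that $\dim_{\varepsilon'}\le T\varepsilon'^2$ and $T\varepsilon'^2\ge1$. If $d\varepsilon'>1/2$, the claim is trivial. Otherwise apply Theorem 3.2 with $\delta=1/(2T)$ and the power of two $\varepsilon\in[d\varepsilon',2d\varepsilon')$. This gives the stated bound.

The learner need not know $\varepsilon_T$. It can run Lemma 3.1 for each power of two in $[1/(2T),1/2]$ and keep the one for which the bound of Theorem 3.2 is smallest.

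**Lower bound.** Let $\varepsilon_1=\varepsilon_T/2$. Some $|N|\le\bar P$ has $\mathrm{trk}_{\varepsilon_1}(N)>T\varepsilon_1^2$. Set $\varepsilon=\varepsilon_1/C$, where $C=C_0K^{3/2}\log(KT)$.

Since $\varepsilon\ge1/(4C\sqrt T)$, a sufficiently large absolute constant $C_0$ ensures $C\ge4$ and $C^2\ge12\iota\iota'K^3$. Then $\mathrm{trk}_{4\varepsilon}(N)>C^2\varepsilon^2T$, and Theorem 3.3(2) applies. ∎

*Proof of Theorem 3.5.* Deleting rows of mass at most $\varepsilon$ changes $\bar P$ by at most $\varepsilon$ in $\|\cdot\|_{\infty\to1}$. Taking $N=\bar P$ and $\rho=\varepsilon$ gives the lower bound.

Since $\mathrm{trk}\le\mathrm{rk}$, the upper bound follows, after halving $\varepsilon$, from
$$\mathrm{rk}_{2\varepsilon}(N)\le8\varepsilon^{-2}\,\mathrm{rk}_{\varepsilon^2/16}(\bar P)\qquad\text{whenever }|N|\le\bar P.$$
To prove this, take a flat pair for $N$. We may assume $k>0$. Define vectors
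$$a_x=\frac{(\sqrt{\chi_j}f_j(x))_j}{\sqrt{k\alpha(x)}},\qquad b_y=\frac{(\sqrt{\chi_j}g_j(y))_j}{\sqrt{k\beta(y)}}.$$
Lemma C.1 gives $\|a_x\|^2\le2$. Orthonormality and $\bar p\le2\alpha$ give $\sum\bar p(x)a_xa_x^\top\preceq(2/k)\,\mathrm{Id}$. The same bounds hold for the $b_y$.

For a matrix $E$, let $\mathcal L(E)=\sum E(x,y)(a_x\otimes a_x)(b_y\otimes b_y)^\top$. We need three facts.

- **Trace.** We have $\sum N(x,y)\langle a_x,b_y\rangle=k^{-1}\sum_j\chi_js_j\ge\varepsilon$. Since $|N|\le\bar P$, Cauchy–Schwarz gives $\mathrm{tr}\,\mathcal L(\bar P)=\sum\bar P(x,y)\langle a_x,b_y\rangle^2\ge\varepsilon^2$.
- **Operator norm.** If $\|Z\|_F=1$, then $\sum\bar p(x)(a_x^\top Za_x)^2\le2\sum\bar p(x)\|Za_x\|^2\le4/k$, and likewise for the $b_y$. Hence $\|\mathcal L(\bar P)\|_{\rm op}\le4/k$.
- **Error.** If $\|O\|_{\rm op}\le1$, then (G1) gives $\mathrm{tr}(O\mathcal L(E))\le8\|E\|_{\infty\to1}$.

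Write $\bar P=P_0+E$ with $\mathrm{rank}(P_0)=r=\mathrm{rk}_{\varepsilon^2/16}(\bar P)$ and $\|E\|_{\infty\to1}\le\varepsilon^2/16$. Let $\Pi$ be the orthogonal projection onto the range of $\mathcal L(P_0)$, which has dimension at most $r$. Then
$$\varepsilon^2\le\mathrm{tr}\big(\Pi\mathcal L(\bar P)\big)+\mathrm{tr}\big((\mathrm{Id}-\Pi)\mathcal L(E)\big)\le\frac{4r}k+\frac{\varepsilon^2}2.$$
So $\mathrm{rk}_{2\varepsilon}(N)\le k\le8r/\varepsilon^2$. ∎

*Proof of Corollary 3.6.* Clearly 1 implies 2.

Suppose $\mathrm{rk}_{2\varepsilon}(\bar P)$ is unbounded for some $\varepsilon$. For each $T$, Theorem 3.3(1) with $N=\bar P$ gives a member of the family whose regret is at least a fixed multiple of $T$. So 2 implies 3.

Under 3, Theorem 3.5 and (11) bound $\mathrm{trk}_\varepsilon(M)$ uniformly for each $\varepsilon$. Theorem 3.2 then gives $\limsup_T\sup\mathfrak R_T^\star/T=\mathcal O(\varepsilon\log(1/\varepsilon))$. Letting $\varepsilon\to0$ proves 1. ∎

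## E Proof of Regret Guarantee of Particle Exp4

*Proof of Theorem 4.1.* If $n_0<\log(3K)$ or $J>T$, the bound exceeds $2T$. Assume neither holds, and let $\iota_\delta=\log(3/\delta)$.

### E.1 Regret against Any Mixture of Experts

Let $\bar\ell_t(u)=(1-V(u,v_t))/2$ and $Y_t=\eta K/(u_t(\sigma_t)+\eta K)\in[0,1]$. By (1), $\mathbb E_tY_t\le\eta K\sum_{\sigma,\tau}P(\sigma,\tau)v_t(\tau)=\eta K$. Moreover,
$$\mathbb E_{\mathsf Q_t}\hat\ell_t\ge\ell_t-Y_t,\qquad\eta\,\mathbb E_{\mathsf Q_t}\hat\ell_t^2\le Y_t.$$
The exponential weights inequality for nonnegative losses therefore gives, for every law $\mathsf Q$ on experts,
$$\sum_t\ell_t\le\mathbb E_{\mathsf Q}\sum_t\hat\ell_t+\frac{D_{\rm KL}(\mathsf Q\|\mathsf Q_1)}\eta+\frac32\sum_tY_t.$$

Each of the following events has probability at least $1-\delta/3$.

- We have $\sum_tY_t\le2\eta KT+\iota_\delta$, because $e^{Y_t}\le1+2Y_t$.
- We have $\sum_t(\bar\ell_t(u_t)-\ell_t)\le\sqrt{T\iota_\delta/2}$, by Azuma–Hoeffding.
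- Simultaneously for all $\mathsf Q$, we have $\mathbb E_{\mathsf Q}\sum_t(\hat\ell_t(e)-\bar\ell_t(u_e))\le(D_{\rm KL}(\mathsf Q\|\mathsf Q_1)+\iota_\delta)/\eta$.

For the third, put $w=\eta u_e(\sigma_t)\ell_t/u_t(\sigma_t)$. Then $\eta\hat\ell_t(e)\le w/(1+w)\le\log(1+w)$ and $\mathbb E_tw\le\eta\bar\ell_t(u_e)$. So $\exp(\eta\sum_t(\hat\ell_t(e)-\bar\ell_t(u_e)))$ has mean at most one. Average over $\mathsf Q_1$, then apply the Markov and Donsker–Varadhan inequalities.

On these events, every $\mathsf Q$ with $D_{\rm KL}(\mathsf Q\|\mathsf Q_1)+\iota_\delta\le J$ satisfies
$$\mathbb E_{\mathsf Q}\sum_tV(u_e,v_t)-\sum_tV(u_t,v_t)\le14\sqrt{JKT}.\tag{12}$$

### E.2 A Good Mixture

Let $\bar v=T^{-1}\sum_tv_t\in\mathcal V$. Under $\mathsf Q$, let $\vartheta$ be the net point nearest to $\theta$, and let the $C_\tau\sim\mathrm{Poisson}(n_0\omega(\tau)\bar v(\tau))$ be independent. Since $\bar v\le L$ and $\bar v,\mathbf 1\in\mathcal V$,
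$$D_{\rm KL}(\mathsf Q\|\mathsf Q_1)\le n_0\sum\omega\,(\bar v\log\bar v-\bar v+1)+d\log(3dT)\le J-\iota_\delta.$$

Define the sampling error and its variance scale by
$$\mathcal E(\sigma)=\sum_\tau\frac{P(\sigma,\tau)r_\vartheta(\sigma,\tau)}{\pi(\sigma)}\Big(\frac{C_\tau}{n_0\omega(\tau)}-\bar v(\tau)\Big),\qquad\varrho(\sigma)=\sum_\tau\frac{P(\sigma,\tau)\bar v(\tau)}{\pi(\sigma)}.$$
Each $\mathcal E(\sigma)$ is a centered Poisson sum. Its coefficients are at most $1/n_0$ in absolute value, and its variance is at most $\varrho(\sigma)/n_0$. So for $0<s\le n_0$, the variable $W=\exp(s|\mathcal E|-s^2\varrho/n_0)$ has mean at most $2$.

For any $u\in\mathcal U$, we have $\sum u\pi\varrho=1$ and $\sum u\pi\le1$. Jensen's inequality gives
$$s\sum u\pi|\mathcal E|\le\frac{s^2}{n_0}+\log\Big(1+K\sum\pi W\Big).$$
Taking $s=\sqrt{n_0\log(3K)}$ yields
$$\mathbb E_{\mathsf Q}\max_u\sum u\pi|\mathcal E|\le2\sqrt{\log(3K)/n_0}.$$

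Replacing $\langle\phi,\theta\rangle$ by $r_\vartheta$ changes $V(u,\bar v)$ by at most $1/T$. Since $u_e$ maximizes the sampled value,
$$\mathbb E_{\mathsf Q}V(u_e,\bar v)\ge\max_uV(u,\bar v)-4\sqrt{\log(3K)/n_0}-2/T.$$
With (12), this gives $\mathfrak R_T\le14\sqrt{JKT}+4T\sqrt{\log(3K)/n_0}+2$. Substituting $n_0$ and $J$ proves the first claim.

For the second claim, note that
$$\|M^{\pi,q_d}\|_F^2\le d\sum_{\sigma,\tau}\frac{P(\sigma,\tau)^2}{\pi(\sigma)q(\tau)}\le d\sum_\tau\omega(\tau)\le d\Lambda.$$
By (3), $\mathrm{trk}_\varepsilon(M)\le d\Lambda/\varepsilon^2$. Apply Theorem 3.2 with $\varepsilon=(\Lambda/T)^{1/4}$. If this exceeds $1/2$, the claim is trivial. ∎

## F Proof of the Lower Bound in Terms of Leakage

*Proof of Theorem 4.4.* Let $m=\lceil\sqrt{T/(K\Lambda)}\rceil$. Chance draws three independent uniform variables:

- a public signal $z\in[\Lambda]$;
- a type $i\in[m]$, seen only by the learner;
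- a matrix $\xi\in\{\pm1\}^{m\times K}$, seen only by the opponent.

Afterwards, each player sees only its own actions. If the learner's action sequence is $j\in[K]$, the payoff is a sign with mean $\frac14\mathrm{sg}(b_H)\xi_{ij}$. With $\pi=p$, we have $\omega\equiv2^{-mK}/L$, so the leakage is $\Lambda$.

Draw a uniformly random map $j^\star:[\Lambda]\times[m]\to[K]$. The opponent sets $\mathrm{sg}(b_H)$ to the sign of $\sum_i\xi_{i,j^\star(z,i)}$, breaking ties fairly. In context $c=(z,i)$, the sequence $j$ then has mean payoff $\Delta\,\mathbf 1\{j=j^\star(c)\}$. Here $\Delta=\mathbb E|S_m|/(4m)$, where $S_m$ is a sum of $m$ fair signs. Since $\mathbb ES_m^2=m$ and $\mathbb ES_m^4\le3m^2$, Hölder's inequality gives
$$\frac1{4\sqrt{3m}}\le\Delta\le\frac1{4\sqrt m}.$$

Fix a context $c$ and the values of $j^\star$ elsewhere. Let $\mathbb P_j$ be the law of the learner's observations when $j^\star(c)=j$. Let $\mathbb P_0$ be the law when all means at $c$ are zero. If $T_{c,j}$ counts the plays of $j$ at $c$, then
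$$D_{\rm KL}(\mathbb P_0\|\mathbb P_j)\le\Delta^2\,\mathbb E_0T_{c,j},\qquad\sum_j\mathbb E_0T_{c,j}=\frac T{m\Lambda}.$$
Let $\mu_t(j\mid c)$ be the probability that the policy of episode $t$ plays $j$ at $c$. By the Pinsker and Jensen inequalities,
$$\frac1K\sum_j\mathbb E_j\,\mu_t(j\mid c)\le\frac1K+\sqrt{\frac{\Delta^2T}{2m\Lambda K}}\le\frac12+\frac1{\sqrt{32}}\le\frac34.$$

The regret averaged over $j^\star$ is therefore at least $\Delta T/4$. Since $m\le2\sqrt{T/(K\Lambda)}$, this is at least $(K\Lambda)^{1/4}T^{3/4}/40$. Some fixed $j^\star$ attains this bound. ∎
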